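# Accelerated Scaled-Gradient Descent and Convex Optimization without Gradient Magnitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by online generalized eigenvector computation, Li and Jordan introduced an oracle whose mean is the gradient multiplied by an unknown, state-dependent positive number. We show that in convex optimization the unknown scale costs almost nothing. Without noise, we give a three-line algorithm that reads one gradient *direction* per step and has error at most $128LR^2/t^2$ after $t$ steps. It uses no function values, gradient norms or line searches on the objective, and the same iterates attain the optimal rate for every Hölder class. With noise of variance $\sigma^2$ and an arbitrary scale bounded below by $D_-$, a recursive algorithm reaches accuracy $\epsilon$ with $\sqrt{LR^2/\epsilon}+\sigma^2R^2/(D_-^2\epsilon^2)$ queries, up to a factor subpolynomial in $LR^2/\epsilon$. Up to that factor, this matches the lower bound for unbiased gradients. We give applications to optimization from comparisons and to generalized eigenvector problems.

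## 1 Introduction

The complexity of first-order convex optimization is well understood when unbiased gradients are available. Consider the problem
$$\min_v F(v),\qquad\text{subject to } v\in\mathcal C. \tag{1}$$
Suppose that $F$ is convex and $L$-smooth, a minimizer lies within distance $R$ of the starting point, and the gradient noise has variance $\sigma^2$. In high dimension, the number of queries needed to reach accuracy $\epsilon\lesssim LR^2$ is of order
$$\sqrt{\frac{LR^2}{\epsilon}}+\frac{\sigma^2R^2}{\epsilon^2}. \tag{2}$$
Accelerated methods give the upper bound (Nesterov, 1983; Lan, 2012), and no algorithm does better (Nemirovski and Yudin, 1983; Woodworth et al., 2018).

Unbiased gradients are often unavailable, for instance when the objective is a ratio of expectations. Li and Jordan (2021) observed that clearing denominators still yields a random vector with
$$\mathbb E_\zeta\,\Gamma(v;\zeta)=D(v)\nabla F(v), \tag{3}$$
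where $D(v)>0$ is unknown. Their stochastic scaled-gradient descent (SSGD) uses $\Gamma$ in place of the gradient, so that $D$ acts as a perturbation of the step size. It is natural to ask whether the oracle (3) is weaker than an unbiased one.

The difficulty is acceleration. An accelerated method keeps an iterate $v$ and an auxiliary point $z$, and queries a point $y$ between them. Its analysis adds two inequalities in which the large terms $\langle\nabla F(y),z-v\rangle$ cancel. A constant-factor error in the scale destroys this cancellation. If $D$ is unrestricted, even a noiseless oracle reveals only the direction of the gradient, and the classical guarantee for normalized gradient descent requires $LR^2/\epsilon$ queries.

Our approach replaces the linear term in the update of $z$ by a logarithm:
$$z^+=\mathop{\rm argmin}_{u\in\mathcal C}\Big\{\tfrac12\|u-z\|^2-\gamma\log\langle\Gamma(y),\,v-u\rangle\Big\}. \tag{4}$$
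Rescaling $\Gamma$ only adds a constant to this objective. In the analysis, one unknown quantity appears in the numerator of the progress made by $v$ and in the denominator of the progress made by $z$. The arithmetic–geometric mean inequality then eliminates it.

We make three contributions. First, we prove that update (4) attains Nesterov's rate from directions alone, with no logarithmic loss and no knowledge of the smoothness. Second, we prove that (2) is attainable with the noisy oracle (3), up to a subpolynomial factor, with no upper bound or continuity assumption on $D$. Third, we derive accelerated guarantees for optimization from comparisons and for the warm-started generalized eigenvector (GEV) problem.

### 1.1 Related Literature

Li and Jordan (2021) proved local convergence and asymptotic normality of SSGD for a Lipschitz scale $D$. Their recursion needs on the order of $\kappa$ steps to halve the error, where $\kappa$ is the local condition number. Scaled gradients also arise in variational Monte Carlo (Abrahamsen et al., 2024).

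Normalized gradient methods go back at least to Nesterov (1984). Hazan et al. (2015) study a stochastic version, and Orabona (2023) shows that normalization adapts to Hölder smoothness at the unaccelerated rate. The universal accelerated methods of Nesterov (2015) and Lan (2015) use function values and gradient magnitudes, as does the line-search method of Nesterov et al. (2021). Acceleration is known to tolerate unbiased multiplicative noise (Vaswani et al., 2019) and sufficiently small relative errors (Vasin et al., 2023). An arbitrary scale is neither unbiased nor small. We are not aware of an earlier method that attains Nesterov's rate from gradient directions alone.

With comparisons of function values, Saha et al. (2021) and Zhang and Li (2024) minimize smooth convex functions using about $d/\epsilon$ queries. Cutting-plane methods achieve logarithmic dependence on $\epsilon$ with at least quadratic dependence on $d$ (Karabag et al., 2021; Zhang and Li, 2024). For strongly convex objectives, Lobanov et al. (2024) propose an accelerated coordinate method based on comparison line searches.

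Several ingredients are borrowed. The coupling of $v,y,z$ is that of Auslender and Teboulle (2006). Logarithmic barriers for cuts appear in analytic-center methods (Nesterov, 1995). Assumption 2.1 is a scale-free form of the inexact oracle of Devolder et al. (2014). The exponent $3/2$ in our recursion is that of ball-oracle acceleration (Carmon et al., 2020), whose stochastic versions use unbiased gradients (Asi et al., 2021).

### 1.2 Organization

§2 states the assumptions. §3 treats the noiseless oracle and §4 the stochastic one. §5 gives two case studies, §6 contains the main proofs, and §7 summarizes. Three auxiliary lemmas are proved in the Appendix.

### 1.3 Notation

The norm is Euclidean, and $B(v,r)$ is a closed ball. We write $v^*$ for a minimizer and $F^*=F(v^*)$. The letters $C,c$ denote positive absolute constants that may change between occurrences, and $a\lesssim b$ means $a\le Cb$. A function is $L$-smooth if its gradient is $L$-Lipschitz. For $T\ge16$ we put
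$$\mathcal L(T)=\exp\big(C\sqrt{\log T\,\log\log T}\big)=T^{o(1)}.$$

## 2 Settings and Assumptions

A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(r)/r^2$ is positive and nonincreasing for $r>0$.

**Assumption 2.1 (Noiseless Oracle).** The set $\mathcal C\subset\mathbb R^d$ is compact and convex with diameter at most $R$, and $F$ attains its minimum on $\mathcal C$. There is a modulus $\omega$ with the following property. For every query $y\in\mathcal C$ with answer $\Gamma$, some affine function $\ell$, whose gradient is a nonnegative multiple of $\Gamma$, satisfies
$$\ell(u)\le F(u)\le\ell(u)+\omega(\|u-y\|)\qquad\text{for all }u\in\mathcal C. \tag{5}$$

The algorithm sees neither $\ell$ nor $\omega$. The main example is a convex $F$ with $\|\nabla F(u)-\nabla F(y)\|\le L\|u-y\|^\nu$ for some $\nu\in[0,1]$, where subgradients are allowed if $\nu=0$. Then (5) holds with $\omega(r)=Lr^{1+\nu}/(1+\nu)$ whenever $\Gamma$ is a positive multiple of $\nabla F(y)$. The multiple may be chosen by an adaptive adversary.

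**Assumption 2.2 (Stochastic Oracle).** The function $F$ is convex and $L$-smooth on $\mathcal C=\mathbb R^d$, and $\|v_0-v^*\|\le R$. Each query uses a fresh independent sample $\zeta$, and for every $v$,
$$\bar\Gamma(v):=\mathbb E\,\Gamma(v;\zeta)=D(v)\nabla F(v),\qquad D(v)\ge D_->0,\qquad \mathbb E\|\Gamma(v;\zeta)-\bar\Gamma(v)\|^2\le\sigma^2 .$$
The numbers $L,R,D_-,\sigma$ are known. The function $D$ is unknown and otherwise arbitrary.

## 3 Noiseless Convergence Analysis

> **Algorithm 1: Accelerated Scaled-Gradient Descent**
>
> Query any $z_0\in\mathcal C$, receive $\Gamma$, and choose $v_0\in\mathop{\rm argmin}_{u\in\mathcal C}\langle\Gamma,u\rangle$.
>
> For $t=0,1,\dots$, with $k=t+8$ and $\tau=8/k$:
> 1. Query $y_t=(1-\tau)v_t+\tau z_t$ and receive $\Gamma_t$.
> 2. Set $z_{t+1}=\mathop{\rm argmin}_{u\in\mathcal C}\big\{\frac12\|u-z_t\|^2-\frac{R^2}{k}\log\langle\Gamma_t,v_t-u\rangle\big\}$.
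> 3. Set $v_{t+1}=(1-\tau)v_t+\tau z_{t+1}$.

The objective in step 2 is $+\infty$ where $\langle\Gamma_t,v_t-u\rangle\le0$. If this happens on all of $\mathcal C$, we set $z_{t+1}=v_t$.

Step 2 needs no further queries. Its solution is $z_{t+1}=\Pi_{\mathcal C}[z_t-s\Gamma_t]$, where the scalar $s>0$ solves $s\langle\Gamma_t,v_t-z_{t+1}\rangle=R^2/k$. If $\|\Gamma_t\|=1$ and the constraint is inactive, then
$$s=\tfrac12\big(\alpha+\sqrt{\alpha^2+4R^2/k}\big),\qquad\alpha=\langle\Gamma_t,z_t-v_t\rangle .$$

**Theorem 3.1 (Acceleration from Directions).** Under Assumption 2.1, for every $t\ge0$,
$$F(v_t)-F^*\le4(t+8)\;\omega\!\left(\frac{8R}{(t+8)^{3/2}}\right).$$

To prove the theorem, we define, with $k=t+8$,
$$\epsilon_t=2k\,\omega(8Rk^{-3/2}),\qquad V_t=\frac{F(v_t)-F^*}{\epsilon_t}+\frac{\|z_t-v^*\|^2}{2R^2}.$$
The following proposition, proved in §6.1, describes one step.

**Proposition 3.2.** Let $E=(F(v_{t+1})-F^*)/\epsilon_t$. Then
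$$E\le V_t+\tfrac12,\qquad V_{t+1}\le\tfrac{81}{64}E+\tfrac12. \tag{6}$$
If $E>1/2$, then also
$$V_{t+1}\le V_t+\frac1k\Big(\frac32+\frac{17}{8}E-4\sqrt{2E-1}\Big). \tag{7}$$

**Proof of Theorem 3.1.** We show by induction that $V_t\le2$. The point $v_0$ minimizes the first affine model over $\mathcal C$, so
$$F(v_0)-F^*\le\omega(R)\le8\,\omega(R/\sqrt8)=\epsilon_0/2 .$$
Hence $V_0\le1$.

Suppose that $V_t\le2$. If $E\le1$, then $V_{t+1}\le2$ by (6). Otherwise (6) gives $E\in(1,5/2]$. The bracket in (7) is convex in $E$, and it equals $-3/8$ at $E=1$ and $-19/16$ at $E=5/2$. Thus $V_{t+1}\le V_t$. ∎

**Corollary 3.3 (Optimal Rates).** Let $F$ be convex on a compact convex set of diameter at most $R$, and let each answer be an arbitrary positive multiple of the gradient.

(i) If $\nabla F$ is $\nu$-Hölder with constant $L$, then
$$F(v_t)-F^*\le\frac{128\,LR^{1+\nu}}{(t+8)^{(1+3\nu)/2}}.$$

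(ii) If $F$ is $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu$ is known, then $O(\sqrt\kappa\log(R/\varepsilon))$ queries give a point within distance $\varepsilon\le R/2$ of $v^*$.

*Proof.* Part (i) is Theorem 3.1 with the Hölder modulus. For (ii), suppose that $\|v-v^*\|\le\rho$, and run Algorithm 1 on $\mathcal C\cap B(v,\rho)$. By (i) and strong convexity, $\|v_t-v^*\|^2\le1024\kappa\rho^2/t^2$. So $\lceil64\sqrt\kappa\rceil$ steps halve $\rho$, and we repeat. ∎

In high dimension, the rates in (i) are optimal even when exact values and gradients are available (Nemirovski and Yudin, 1983; see Nesterov, 2015).

The iterates are also unchanged when $F$ is replaced by $\varphi\circ F$ with $\varphi'>0$. The bounds therefore hold simultaneously for every such transformation that is convex with Hölder gradient, even if $F$ itself is not convex.

## 4 Stochastic Convergence Analysis

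Algorithm 1 depends nonlinearly on the slope $\langle\Gamma_t,z_t-v_t\rangle$. Resolving this slope to accuracy $\epsilon$ can take $\sigma^2R^2/\epsilon^2$ samples at every step. Direct minibatching therefore leads to the product of the two terms in (2). The next theorem recovers their sum.

**Theorem 4.1 (Complexity of Stochastic Scaled Gradients).** Let Assumption 2.2 hold. Let $\epsilon>0$, $\beta\in(0,1)$ and $T=\max\{16,2\sqrt{LR^2/\epsilon}\}$. There is an algorithm that makes at most
$$\mathcal L(T)\left(T+\frac{\sigma^2R^2}{D_-^2\epsilon^2}\right)\log\frac2\beta$$
queries, all in $B(v_0,\mathcal L(T)R)$, and returns $v$ with $F(v)-F^*\le\epsilon$ with probability at least $1-\beta$.

A constant scale $D\equiv D_-$ is allowed, so the lower bound (2) applies with $\sigma/D_-$ in place of $\sigma$. For constant $\beta$, the theorem is therefore optimal up to the factor $\mathcal L(T)$.

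In the construction and its analysis we divide $\Gamma$ by $D_-$, and so assume that $D\ge1$. We first record two primitives.

**Lemma 4.2 (Estimation).** Fix points $p_1,\dots,p_n$, weights $w\in\mathbb R^n$, an accuracy $\xi>0$ and $\pi\in(0,1/2]$. With $O\big(n(1+\sigma^2\|w\|^2/\xi^2)\log(1/\pi)\big)$ queries, one can estimate $\sum_mw_m\bar\Gamma(p_m)$ to within $\xi$ with probability at least $1-\pi$.

Every estimate below is obtained from Lemma 4.2 with fresh samples. We call an estimate *accurate* if it meets the requested accuracy.

**Lemma 4.3 (Merging).** Let $\|x-x'\|\le\lambda$ and $\delta>0$. There is a procedure that estimates $\bar\Gamma$ to accuracy $\delta/(2\lambda)$ at no more than $\lceil\log_4(2+L\lambda^2/\delta)\rceil$ points of the segment $[x,x']$, and returns a point $x^+$ of that segment. If the estimates are accurate, then $F(x^+)\le\min\{F(x),F(x')\}+\delta$.

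The algorithm builds certificates of the following kind. Fix a base radius $r_0$, to be chosen in §6.3, and set $G=Lr_0$.

**Definition 4.4 (Cut).** An *$(r,\delta)$-cut of size $n$* at an anchor $z$ consists of a point $x$ and a list $(w_m,p_m)_{m\le n}$ with $\|w\|\le1/G$. Its *normal* $a=\sum_mw_m\bar\Gamma(p_m)$ must satisfy $\|a\|\le1$ and, for all $u\in\mathbb R^d$,
$$\langle a,z-u\rangle\le r\quad\Longrightarrow\quad F(u)\ge F(x)-\delta. \tag{8}$$

Thus $x$ is $\delta$-optimal over a halfspace that contains $B(z,r)$. The algorithm never knows $a$ exactly, but the list allows it to estimate $a$ again whenever necessary.

**Lemma 4.5 (Base Cut).** One estimate of $\bar\Gamma(z)$ to accuracy $G$ produces a point of $B(z,2r_0)$ and a list supported at $z$. If the estimate is accurate, they form an $(r_0,4Lr_0^2)$-cut of size one at $z$.

The next algorithm turns shallow cuts into a deep one. Its step $s_i$ is a truncated analogue of the step in Algorithm 1.

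> **Algorithm 2: Deepening a Cut**
>
> The inputs are an anchor $z_0$, a routine $\mathcal A$ for $(r,\delta)$-cuts, and parameters $K,\Lambda$. Set $\tau=4\Lambda/K$, $\eta=r/(4\tau)$ and $x_0=z_0$.
>
> For $i=0,\dots,K-1$:
> 1. Call $\mathcal A$ at $y_i=(1-\tau)x_i+\tau z_i$. Let $x_i'$ be the returned point and $a_i$ the normal.
> 2. Estimate $a_i$ to accuracy $1/(4K)$, and project the estimate onto the unit ball to get $\hat a_i$.
> 3. Set $b_i=\eta+\max\{0,\langle\hat a_i,x_i-z_i\rangle\}$, $s_i=\eta^2/b_i$ and $z_{i+1}=z_i-s_i\hat a_i$.
> 4. Merge $x_i$ and $x_i'$ into $x_{i+1}$ by Lemma 4.3, with tolerance $\delta$ and $\lambda=4K\eta$.
>
> Set $N=\|z_K-z_0\|+\sqrt K\eta$. Return $x_K$ and the concatenation of the $K$ lists, with the weights of list $i$ multiplied by $s_i/N$.

We say that a routine has *reach* $\rho$ if every point that it queries or returns lies within $\rho$ of its anchor.

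**Proposition 4.6 (Deepening).** Let $K\ge4096$ and $1\le\Lambda\le K/4$, and put
$$r'=\frac{K^{3/2}}{128\Lambda}\,r,\qquad\delta'=4K\delta .$$
Suppose that $\mathcal A$ has reach $Kr/4$. Then Algorithm 2 has reach $Kr'/4$. Suppose also that every call returns an $(r,\delta)$-cut of size $n$, all estimates are accurate, and
$$2+2\,(F(z_0)-F^*)/\delta'\le e^\Lambda. \tag{9}$$
Then the output is an $(r',\delta')$-cut of size $Kn$ at $z_0$.

The proof is in §6.2. Up to powers of $\Lambda$ and constants, one deepening multiplies both $\sqrt{Lr^2/\delta}$ and $\sigma^2r^2/\delta^2$ by $K$, at the price of $K$ calls. Steps 2 and 4 cost an additional power of $K$. They make no recursive calls, so this cost adds across levels instead of multiplying. Choosing $K=T^{o(1)}$ gives Theorem 4.1, as we verify in §6.3.

**Corollary 4.7 (Strongly Convex Case).** Let Assumption 2.2 hold, and let $F$ be $\mu$-strongly convex with $\mu$ known. Put $\kappa=L/\mu$ and $S=\lceil\log_2(R/\varepsilon)\rceil$ for $\varepsilon\le R/2$. Then $\|v-v^*\|\le\varepsilon$ is achieved with probability at least $1-\beta$ using at most
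$$\mathcal L(16\sqrt\kappa)\left(S\sqrt\kappa+\frac{\sigma^2}{D_-^2\mu^2\varepsilon^2}\right)\log\frac{2S}{\beta} \tag{10}$$
queries.

*Proof.* For $j=0,\dots,S-1$, apply Theorem 4.1 from the current point with radius $R_j=2^{-j}R$, accuracy $\mu R_j^2/8$ and failure probability $\beta/S$. Each successful stage halves the bound on the distance to $v^*$. In every stage $T\le16\sqrt\kappa$, and the noise terms form a geometric series. ∎

## 5 Case Studies

### 5.1 Optimization from Comparisons

A comparison query reports which of two points has the smaller value of $F$, with ties broken arbitrarily.

**Proposition 5.1.** Let $F$ be convex and $L$-smooth on $\mathbb R^d$, with a minimizer in a known ball of radius $R$. For $\epsilon\le LR^2/2$, a deterministic algorithm finds an $\epsilon$-minimizer with
$$O\Big(d\sqrt{LR^2/\epsilon}\,\log(dLR^2/\epsilon)\Big)$$
comparisons.

The proof is in §6.4. It improves the bounds of order $d/\epsilon$ cited in §1.1 to order $d/\sqrt\epsilon$, up to a logarithm.

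### 5.2 Generalized Eigenvector Problems

Near a nondegenerate minimizer, global convexity is unnecessary.

**Proposition 5.2.** Suppose that $\nabla F(v^*)=0$ and $\mu I\preceq\nabla^2F(v^*)\preceq LI$. Suppose that on $B(v^*,2\varrho)$, where $\varrho\le c\mu/L_Q$, the Hessian is $L_Q$-Lipschitz and the oracle conditions of Assumption 2.2 hold. If
$$\|v_0-v^*\|\le R\le\varrho/\mathcal L(16\sqrt\kappa),$$
then the conclusion of Corollary 4.7 holds.

The proof is in §6.5.

For the GEV problem, restrict $F(v)=-v^\top Av/v^\top Bv$ to the hyperplane $v_0+v_0^\perp$, where $\|v_0\|=1$. Let $\widetilde A,\widetilde B'$ be independent unbiased samples with finite second moments. The projected double-sampling vector of Li and Jordan (2021),
$$\Gamma(v;\zeta)=(I-v_0v_0^\top)\big[(v^\top\widetilde Av)\widetilde B'v-(v^\top\widetilde B'v)\widetilde Av\big],$$
satisfies (3) on this hyperplane with $D(v)=(v^\top Bv)^2/2\ge\lambda_{\min}^2(B)/2$. Its variance is bounded on bounded sets.

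If the leading eigenvalue is simple, Proposition 5.2 therefore applies from a warm start. This includes canonical correlation analysis. The noise-independent cost of halving the error is $\kappa^{1/2+o(1)}$, compared with order $\kappa$ for SSGD.

## 6 Proofs

### 6.1 Proof of Proposition 3.2

Let $\ell$ be the affine model at $y_t$ and let $g=\nabla\ell$. Write $e_t=F(v_t)-F^*$ and
$$\Delta=\|z_{t+1}-z_t\|\le R,\qquad b=\langle g,v_t-z_{t+1}\rangle\ge0,\qquad h=\langle g,v_t-v^*\rangle .$$
A modulus satisfies $\omega(\lambda r)\le\max\{1,\lambda^2\}\,\omega(r)$. Since $\epsilon_t=2k\,\omega(\tau R/\sqrt k)$, we obtain
$$\frac{\omega(\tau\Delta)}{\epsilon_t}\le\max\Big\{\frac1{2k},\frac{\Delta^2}{2R^2}\Big\}\le\frac12,\qquad
\frac{\epsilon_t}{\epsilon_{t+1}}\le\Big(1+\frac1k\Big)^2\le1+\frac{17}{8k}. \tag{11}$$

We have $\|v_{t+1}-y_t\|=\tau\Delta$ and $\ell(v_{t+1})=\ell(v_t)-\tau b$. Also $\ell(v_t)\le F(v_t)$ and $\ell(v_t)=\ell(v^*)+h\le F^*+h$. Hence (5) gives
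$$e_{t+1}\le\min\{e_t,h\}-\tau b+\omega(\tau\Delta). \tag{12}$$
Both parts of (6) follow from (11), (12), $k\ge8$ and $\|z_{t+1}-v^*\|\le R$.

Now let $E>1/2$. By (11) and (12),
$$h\ge(E-\tfrac12)\,\epsilon_t>0. \tag{13}$$
So $g$ is a positive multiple of $\Gamma_t$, and the objective in step 2 is finite at $v^*$. It follows that $b>0$. The optimality condition for $z_{t+1}$ reads
$$\Big\langle z_{t+1}-z_t+\frac{R^2}{kb}\,g,\ v^*-z_{t+1}\Big\rangle\ge0 .$$
Since $\langle g,v^*-z_{t+1}\rangle=b-h$, this is equivalent to
$$\frac{\|z_{t+1}-v^*\|^2}{2R^2}\le\frac{\|z_t-v^*\|^2}{2R^2}-\frac{\Delta^2}{2R^2}+\frac1k\Big(1-\frac hb\Big). \tag{14}$$

Divide (12) by $\epsilon_t$, add (14), and bound the maximum in (11) by a sum. With $\tau=8/k$, this gives
$$E+\frac{\|z_{t+1}-v^*\|^2}{2R^2}\le V_t+\frac1k\Big(\frac32-\frac{8b}{\epsilon_t}-\frac hb\Big).$$
The arithmetic–geometric mean inequality and (13) eliminate $b$:
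$$\frac{8b}{\epsilon_t}+\frac hb\ge2\sqrt{8h/\epsilon_t}\ge4\sqrt{2E-1}.$$
Finally, $e_{t+1}/\epsilon_{t+1}\le E+17E/(8k)$ by (11). This proves (7). ∎

### 6.2 Proof of Proposition 4.6

The definitions give $r=4\tau\eta$ and $r'=\sqrt K\eta/8$.

**Reach.** Since $s_i\le\eta$ and $\|\hat a_i\|\le1$, we have $\|z_i-z_0\|\le K\eta$. Suppose that $\|x_i-z_0\|\le2K\eta$. The reach of $\mathcal A$ is $Kr/4=\tau K\eta$, so every point of call $i$ lies within
$$(1-\tau)2K\eta+\tau K\eta+\tau K\eta=2K\eta$$
of $z_0$. The same is then true of the segment $[x_i,x_i']$. By induction, the reach is at most $2K\eta=16\sqrt K\,r'\le Kr'/4$. This also justifies the choice $\lambda=4K\eta$ in step 4.

**Normalization.** The new weights have squared norm at most $G^{-2}\sum_is_i^2/N^2\le G^{-2}$. The new normal is $a=N^{-1}\sum_is_ia_i$, and
$$\Big\|\sum_is_ia_i\Big\|\le\|z_K-z_0\|+\eta/4\le N .$$

It remains to prove (8). Fix $u$ with $F(u)<F(x_K)-\delta'$. We must show that $\langle a,z_0-u\rangle>r'$.

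**One step.** By Lemma 4.3, $F(x_K)\le F(x_i')+K\delta$ for each $i$. Hence $F(u)<F(x_i')-\delta$, and the $i$th cut gives
$$\langle a_i,y_i-u\rangle>r. \tag{15}$$
Put $e_i=F(x_i)-F(u)$ and $\alpha_i=\langle a_i,z_i-x_i\rangle$. Since $\|z_i-x_i\|\le3K\eta$, replacing $a_i$ by $\hat a_i$ changes $\alpha_i$ by at most $\eta$. Therefore
$$-\alpha_i\le b_i\le2\eta+\max\{0,-\alpha_i\}. \tag{16}$$
We claim that some $\theta_i\in[0,1)$ satisfies
$$e_{i+1}\le(1-\theta_i)e_i+2\delta,\qquad s_i\langle a_i,z_i-u\rangle\ge\eta^2\Big(2-\frac{4\theta_i}{\tau}\Big). \tag{17}$$

*Case 1: $\alpha_i\ge2\eta$.* Here $s_i=\eta$, and (15) gives
$$\langle a_i,z_i-u\rangle>(1-\tau)\alpha_i+r\ge2\eta .$$
Merging gives $e_{i+1}\le e_i+\delta$. So (17) holds with $\theta_i=0$.

*Case 2: $\alpha_i<2\eta$.* Put
$$m_i=r-\tau\alpha_i=\tau(4\eta-\alpha_i),\qquad h_i=\langle a_i,x_i-u\rangle .$$
By (16), $m_i\ge\tau b_i>0$, and by (15), $h_i>m_i$. Let $\theta_i=m_i/h_i$.

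The point $u_i=(1-\theta_i)x_i+\theta_iu$ satisfies $\langle a_i,y_i-u_i\rangle=\tau\alpha_i+\theta_ih_i=r$. Hence $F(x_i')\le F(u_i)+\delta$. Convexity and merging now give the first part of (17).

For the second part, (16) gives $s_i\alpha_i\ge-\eta^2$, while
$$s_ih_i=\frac{s_im_i}{\theta_i}\ge\frac{\tau\eta^2}{\theta_i}\ge\eta^2\Big(4-\frac{4\theta_i}{\tau}\Big).$$
The last step uses $1/x\ge4-4x$ for $x>0$. Since $\langle a_i,z_i-u\rangle=\alpha_i+h_i$, the claim follows.

**Summation.** Iterating the first part of (17) gives
$$e_K\le e_0\prod_i(1-\theta_i)+2K\delta .$$
Since $e_K>\delta'=4K\delta$, the product term is at least $e_K/2>0$. By (9),
$$\exp\Big(\sum_i\theta_i\Big)\le\frac{2e_0}{e_K}\le2+\frac{2(F(z_0)-F^*)}{\delta'}\le e^\Lambda .$$
Summing the second part of (17), with $\tau=4\Lambda/K$, we obtain
$$\sum_is_i\langle a_i,z_i-u\rangle\ge K\eta^2. \tag{18}$$

Next, expanding $\|z_{i+1}-z_0\|^2$ and telescoping gives
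$$\sum_is_i\langle\hat a_i,z_0-z_i\rangle=\tfrac12\|z_K-z_0\|^2-\tfrac12\sum_is_i^2\|\hat a_i\|^2\ge\tfrac12\|z_K-z_0\|^2-\tfrac12K\eta^2 .$$
Replacing $\hat a_i$ by $a_i$ on the left changes the sum by at most $K\eta^2/4$. Adding (18) and applying Cauchy–Schwarz,
$$N\langle a,z_0-u\rangle\ge\tfrac12\|z_K-z_0\|^2+\tfrac14K\eta^2\ge N^2/6 .$$
Thus $\langle a,z_0-u\rangle\ge\sqrt K\eta/6>r'$. ∎

### 6.3 Proof of Theorem 4.1

Recall that we have normalized $D_-=1$. By increasing $L$ if necessary, we may assume that $4LR^2=\epsilon T^2$.

**Parameters.** Let $J=\lceil\sqrt{\log T/\log\log T}\,\rceil$. Let $K\ge3$ be the least integer with $K/\log K\ge1024\,J\,T^{1/J}$, and set $\Lambda=4J\log K$. Then $K\ge4096$, and by minimality,
$$T^{1/J}\le\frac{K}{256\Lambda}\le2T^{1/J}. \tag{19}$$
In particular $1\le\Lambda\le K/4$. Moreover $\log K\lesssim\log(2J)+(\log T)/J$, so $\Lambda\lesssim\log T$. Consequently, any fixed power of $K$ or of $(C\Lambda)^J$ is bounded by $\mathcal L(T)$.

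Put $q=K^{3/2}/(128\Lambda)$ and, for $0\le j\le J$,
$$r_j=Rq^{\,j-J},\qquad\delta_j=4Lr_0^2(4K)^j .$$
Direct substitution and (19) give
$$\delta_J=4LR^2\Big(\frac{256\Lambda}{K}\Big)^{2J}\in[4^{-J}\epsilon,\ \epsilon],\qquad
\frac{\delta_j}{r_j}=4G\Big(\frac{512\Lambda}{\sqrt K}\Big)^j. \tag{20}$$

Let $\mathcal A_0$ be the routine of Lemma 4.5. Let $\mathcal A_{j+1}$ be Algorithm 2 applied to $\mathcal A_j$ with $(r,\delta)=(r_j,\delta_j)$. We run $\mathcal A_J$ at $v_0$ and output its point $v$.

**Correctness.** By Proposition 4.6 and induction, $\mathcal A_j$ has reach $Kr_j/4$, whether or not the estimates are accurate. Every anchor is also a query point, so every anchor $z$ lies within $KR/4+R\le KR$ of $v^*$. Hence $F(z)-F^*\le LK^2R^2/2$, and for $j\ge1$,
$$2+\frac{2(F(z)-F^*)}{\delta_j}\le2+\frac{Kq^{2J}}{16}\le K^{4J}=e^\Lambda .$$
So (9) holds in every call.

If all estimates are accurate, induction shows that each call of $\mathcal A_j$ returns an $(r_j,\delta_j)$-cut of size $K^j$. The final normal satisfies $\langle a,v_0-v^*\rangle\le R=r_J$. By (8) and (20), $F(v)\le F^*+\epsilon$.

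**Number of queries.** There are $K^{J-j}$ calls of $\mathcal A_j$. For $j<J$, charge to each such call the estimation of its normal and the merge that follows it. If $j=0$, also charge the estimate in Lemma 4.5. We first omit the factor $\log(1/\pi)$ from Lemma 4.2.

- The base estimate costs $O(1+\sigma^2/G^2)$ queries.
- The bound $\|w\|\le1/G$ holds by construction, so estimating the normal costs $O\big(K^j(1+\sigma^2K^2/G^2)\big)$ queries.
- The merge has $\lambda\le K^2r_j$. Thus $L\lambda^2/\delta_j\le K^{4+3J}$, and it makes $O(\Lambda)$ estimates. By (20), their accuracy parameter is at least $GK^{-j/2-2}$. Each therefore costs $O(1+\sigma^2K^{j+4}/G^2)$ queries.

There are at most $C\Lambda K^J$ estimates in all. Conditionally on the past, each is inaccurate with probability at most $\pi$. Taking $\pi=\beta/(C\Lambda K^J)$ makes them all accurate with probability at least $1-\beta$, and gives $\log(1/\pi)\lesssim\Lambda\log(2/\beta)$.

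Summing over the levels, the number of queries is at most
$$CJ\Lambda^2\Big(K^J+\sigma^2K^4\,\frac{K^J}{G^2}\Big)\log\frac2\beta .$$
By (19) and (20),
$$K^J\le(512\Lambda)^JT,\qquad\frac{K^J}{G^2}=16(512\Lambda)^{2J}\frac{R^2}{\delta_J^2}\le16(2048\Lambda)^{2J}\frac{R^2}{\epsilon^2}.$$
The remaining powers of $J$, $\Lambda$ and $K$ are absorbed into $\mathcal L(T)$. ∎

### 6.4 Proof of Proposition 5.1

Let $\mathcal C$ be the given ball, which has diameter $2R$, and let $k=\lceil\sqrt{528LR^2/\epsilon}\,\rceil$. At a point $y\in\mathcal C$, the gradient $g=\nabla F(y)$ satisfies $\|g\|\le2LR$. We estimate its direction by the coordinate bisection of Zhang and Li (2024), which we recall for completeness.

Fix $\Delta,\xi>0$. For $\|u\|\le2$, comparing $F(y+\Delta u/(2L))$ with $F(y)$ certifies either $\langle g,u\rangle\ge-\Delta$ or $\langle g,u\rangle\le\Delta$. Let $\mathbf e_i$ denote the coordinate vectors, and proceed as follows.

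1. Test each $\mathbf e_i$, and flip coordinate signs so that $g_i\ge-\Delta$ for all $i$.
2. With $d-1$ tests of differences $\mathbf e_i-\mathbf e_j$, find an index $m$ such that $g_i\le g_m+d\Delta$ for all $i$.
3. For each $i$, bisect $[0,1]$ using tests of $\mathbf e_i-s\mathbf e_m$. This gives an interval $[s_-,s_+]$ of length at most $\xi$ with $s_-g_m-d\Delta\le g_i\le s_+g_m+d\Delta$. Set $\Gamma_i=s_-$.

With $\gamma=\max\{g_m,0\}$, we get $\|g-\gamma\Gamma\|\le\sqrt d\,(\xi\|g\|+2d\Delta)$. This is at most $LR/k^3$ if $\xi=1/(4\sqrt d\,k^3)$ and $\Delta=LR/(4d^{3/2}k^3)$. The cost is $O(d\log(dk))$ comparisons.

Assumption 2.1 then holds with
$$\ell(u)=F(y)+\gamma\langle\Gamma,u-y\rangle-\frac{2LR^2}{k^3},\qquad\omega(r)=\frac{Lr^2}{2}+\frac{4LR^2}{k^3}.$$
Theorem 3.1 with diameter $2R$ and $t=k-8$ gives error at most $528LR^2/k^2\le\epsilon$. ∎

### 6.5 Proof of Proposition 5.2

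Let $Q$ be the second-order Taylor polynomial of $F$ at $v^*$. Let $\chi$ be a smooth radial cutoff that equals one on $B(v^*,\varrho)$ and vanishes outside $B(v^*,2\varrho)$, with $\|\nabla\chi\|\lesssim1/\varrho$ and $\|\nabla^2\chi\|\lesssim1/\varrho^2$.

Set $\widetilde F=Q+\chi\cdot(F-Q)$. Taylor's theorem gives
$$\|\nabla^2\widetilde F-\nabla^2F(v^*)\|\le CL_Q\varrho\le\mu/2$$
everywhere. So $\widetilde F$ is $(\mu/2)$-strongly convex and $2L$-smooth, with minimizer $v^*$.

Define an oracle for $\widetilde F$ that agrees with the given one on $B(v^*,\varrho)$ and returns $D_-\nabla\widetilde F$ elsewhere, and apply Corollary 4.7. If every stage succeeds, the bound on the query points in Theorem 4.1 and the condition on $R$ keep all queries inside $B(v^*,\varrho)$. On that event, the runs for $F$ and $\widetilde F$ coincide. ∎

## 7 Summary

We have shown that an unknown positive scale does not obstruct optimal first-order convex optimization. Without noise, one direction per step gives the optimal rate for every Hölder class, up to an absolute constant. With noise, the scaled oracle matches the unbiased oracle up to a subpolynomial factor.

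The stochastic algorithm is a complexity result rather than a practical method: its constants are large, it stores past query points, and it is stated for unconstrained problems. We do not know whether the factor $\mathcal L(T)$ is necessary. Our guarantee for generalized eigenvectors is local.

## Appendix A: Deferred Auxiliary Proofs of §4

### A.1 Proof of Lemma 4.2

Average $\max\{1,\lceil36\sigma^2\|w\|^2/\xi^2\rceil\}$ fresh answers at each $p_m$, and form the weighted sum. By independence, its mean squared error is at most $\xi^2/36$. It is therefore within $\xi/3$ of the target with probability at least $3/4$.

We amplify as in Nemirovski and Yudin (1983). Make $\lceil8\log(1/\pi)\rceil$ independent copies. Return any copy that lies within $2\xi/3$ of more than half of the copies, or the first copy if there is none.

By Hoeffding's inequality, with probability at least $1-\pi$, more than half of the copies are within $\xi/3$ of the target. Each of these qualifies, and every qualifying copy is within $2\xi/3$ of one of them. The output is thus within $\xi$ of the target. ∎

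### A.2 Proof of Lemma 4.3

Let $\phi(s)=F(x+s(x'-x))$, and let $s^*$ minimize $\phi$ on $[0,1]$. We maintain an interval containing $s^*$. At its midpoint $s$, the estimate of $\bar\Gamma$ gives a number $\hat q$ within $\delta/2$ of $D\phi'(s)$, where $D\ge1$.

If $|\hat q|\le\delta/2$, then $|\phi'(s)|\le\delta$. Convexity gives $\phi(s)\le\phi(s^*)+\delta$, and we return this point. Otherwise $\hat q$ has the sign of $\phi'(s)$, and we keep the half that contains $s^*$.

After $n=\lceil\log_4(2+L\lambda^2/\delta)\rceil$ halvings, return $0$ or $1$ if the interval contains it, and the midpoint otherwise. If $s^*$ is an endpoint of $[0,1]$, it is returned. If not, then $\phi'(s^*)=0$, and smoothness bounds the error by $L\lambda^24^{-n}/2\le\delta$. ∎

### A.3 Proof of Lemma 4.5

Let $\hat\Gamma$ be the estimate, and take the single weight $w=1/(\|\hat\Gamma\|+G)\le1/G$. If the estimate is accurate, then $a=w\bar\Gamma(z)=wD(z)\nabla F(z)$ has norm at most one. Fix $u$ with $\langle a,z-u\rangle\le r_0$.

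If $\|\hat\Gamma\|\le3G$, return $x=z$. Convexity and $D\ge1$ give
$$F(u)\ge F(z)-\frac{r_0}{wD(z)}\ge F(x)-4Lr_0^2 .$$

If $\|\hat\Gamma\|>3G$, return $x=z-2r_0\hat\Gamma/\|\hat\Gamma\|$. Then
$$\langle a,z-x\rangle\ge2r_0w(\|\hat\Gamma\|-G)\ge r_0,$$
so $\langle\nabla F(z),u-x\rangle\ge0$. Convexity and smoothness give
$$F(u)\ge F(z)+\langle\nabla F(z),x-z\rangle\ge F(x)-2Lr_0^2 .$$
In both cases (8) holds with $\delta=4Lr_0^2$. ∎
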